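# Rates for Do-PFN: Finite-Sample Causal Effect Estimation without Identifiability

Claude

*Autonomous unpublished manuscript*

## Abstract

Do-PFN predicts the outcome of an intervention from observational data by averaging over a prior on structural causal models (SCMs). Robertson et al. (2025) showed that its ideal predictor converges to the prior average over the SCMs that are observationally equivalent to the truth. Their theorem gives no rate. We prove a finite-sample version for a broad class of finite-dimensional priors, allowing unknown graphs, hidden confounders and unidentifiable effects. The error decays polynomially, in Kullback–Leibler divergence and almost surely in total variation. An arbitrarily small reweighting of the prior leaves the limit unchanged and attains it at the parametric rate. For discrete SCMs and a class of nonlinear Gaussian SCMs, the original predictor has an exact rational exponent, which can be any rational number in $(0,1]$. We also compute two rates up to constants: $\sqrt{\log n/n}$ for binary networks with an unknown graph, and $\log\log n/\sqrt{\log n}$ for the "Observed Confounder" generator of Robertson et al.

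## 1 Introduction

Observational data often leave a causal effect undetermined, because different causal models can generate the same data and disagree about an intervention. A Bayesian analysis averages over these models. Do-PFN (Robertson et al., 2025) makes this practical by pre-training a prior-data fitted network (PFN) on simulated SCMs.

Two results support the method. The training objective is minimized by the posterior predictive distribution of the interventional outcome (their Propositions 1 and 2). As the dataset grows, this distribution converges weakly to the prior predictive given the observational equivalence class of the true SCM (their Proposition 3). The proof uses Doob's theorem. It therefore applies to prior-almost every SCM and says nothing about any finite sample.

A rate does not follow from the usual arguments. The limit is an average over an equivalence class, and this class can change shape or dimension under an arbitrarily small change of the observational distribution. The limit is consequently a discontinuous function of what the data reveal. We control this discontinuity and determine its cost.

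**Our contributions**

1. **Finite-sample consistency**: We bound the error at every sample size by a condition number of the equivalence class, and deduce polynomial convergence (Proposition 1). We assume no identifiability, unconfoundedness, faithfulness or nonsingular Fisher information.
2. **The same limit at the parametric rate**: Reweighting the prior by this condition number preserves the limit and gives squared Hellinger risk $O(1/n)$ (Proposition 2).
3. **Sharp rates**: We prove that the original predictor has an exact exponent (Proposition 3), and give matching upper and lower bounds in three case studies (Propositions 4–6). The lower bounds hold for every network.

## 2 Background and related work

**Structural causal models and interventions.** An SCM $\psi$ generates each variable from its parents and noise. Some variables may be hidden. We write $P_\psi$ for the law of an observational row, which consists of covariates, a binary treatment and an outcome.

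A *query* $U=(X^{in},T^{in})$ consists of the pre-intervention covariates of a fresh unit and an independent uniform $T^{in}\in\{0,1\}$. The target $Y$ is that unit's outcome under $do(T^{in})$. We write $Q_\psi$ for the law of $(U,Y)$.

**Consistency of causal PFNs.** Doob-type theorems cover conditional means (Balazadeh et al., 2025), discrete canonical priors (Bellot and Dhir, 2026), joint potential outcomes (Danisman et al., 2026) and causal explanations (Flaxman et al., 2026). These statements carry no rate.

The quantitative results we know of need more structure. Melnychuk et al. (2026) prove a Bernstein–von Mises theorem for corrected PFNs under unconfoundedness and overlap. Gao et al. (2026) give asymptotic variances in regular, locally identified models. Lungu et al. (2026) obtain limits and rates for graph posteriors in linear Gaussian models, mainly with two variables.

**Partially identified and singular models.** Convergence to a conditional prior is classical when the identified parameter is regular (Moon and Schorfheide, 2012). Watanabe (2009) obtains rational exponents for marginal likelihoods in singular models. Xu and Raginsky (2022) bound Bayesian excess risk by a chain rule for mutual information, which requires the test point to be distributed like the data. An interventional query is not. Our reweighting adapts the idea of non-local priors (Johnson and Rossell, 2010).

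**Subanalytic functions.** By *subanalytic* we mean globally subanalytic: definable by a first-order formula from polynomials and from analytic functions restricted to compact boxes. Piecewise polynomials, maxima and rational powers are examples. Our main tools are the preparation theorem (Lion and Rolin, 1997) and the integration theorem of Cluckers and Miller (2011). Using preparation to obtain Lipschitz estimates goes back to Parusiński (1994).

## 3 Methodology: rates for causal inference with PFNs

**Modeling assumptions.** Draw $\psi\sim\Pi$. Given $\psi$, draw a dataset $\mathcal D_n$ of $n$ i.i.d. rows from $P_\psi$ and, independently, $(U,Y)\sim Q_\psi$. We write $H^2(p,q)=\int(\sqrt p-\sqrt q)^2$ and use $|\cdot|$ for the maximum norm. Positive constants $c,C,\varepsilon$ depend only on the prior and may change between lines. Throughout, $n\ge2$.

We call the prior *tame* if the following hold.

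* **(A1)** $\Pi$ has a subanalytic density $\pi$ on a bounded subanalytic set $\Psi\subset\mathbb R^d$.
* **(A2)** There are events $A_1,\dots,A_m$ such that $F(\psi)=\big(\sqrt{P_\psi(A_i)}\big)_{i\le m}$ is subanalytic and $H(P_\psi,P_{\psi'})\le C|F(\psi)-F(\psi')|$.
* **(A3)** There is a bounded subanalytic map $\Phi$ with $H(Q_\psi,Q_{\psi'})\le C|\Phi(\psi)-\Phi(\psi')|$. Also, $Y$ given $U$ has a density $q_\psi$ with respect to a fixed probability measure $\nu$, and $\sup_\psi\mathbb E_\psi\, q_\psi(Y|U)<\infty$.

Finite mixtures over graphs fit (A1): pad the parameter sets with dummy coordinates and translate them apart. Appendix D verifies tameness for two classes.

*Discrete priors.* All observed variables are finite-valued, (A1) holds, and $P_\psi,Q_\psi$ are subanalytic in $\psi$. This includes the canonical priors of Bellot and Dhir (2026) with a rational Dirichlet parameter. Those priors range over all causal diagrams with hidden confounders on the given variables.

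*Gaussian network priors.* Each of finitely many structures has nodes
$$a_k=\sum_l w_{kl}\,\phi_{kl}(a_1,\dots,a_{k-1})+\sigma_k\epsilon_k,\qquad \epsilon_k\overset{iid}{\sim}\mathcal N(0,1).$$
The features $\phi_{kl}$ are fixed measurable functions of at most linear growth, such as $a_l$, $\mathrm{ReLU}(a_l)$ or $\tanh(a_l)$. The treatment is $\mathbf 1\{a_j>0\}$, and later nodes see $a_j$ only through it. The outcome is one node, and the covariates are nodes that descend from neither treatment nor outcome. All other nodes are hidden. The free parameters have a subanalytic density on a compact box on which every $\sigma_k>0$.

**Sources of uncertainty.** By (A2), $R=F(\psi)$ labels the observational equivalence class. Let $\mu$ be its law, and put
$$G_r=\mathbb E[Q_\psi\mid R=r],\qquad p_n=P(Y\in\cdot\mid U,\mathcal D_n),\qquad p_\infty=P(Y\in\cdot\mid U,R).$$
The consistency theorem of Robertson et al. states that $p_n\to p_\infty$ weakly. We study
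$$\Delta_n=\mathbb E\,\mathrm{KL}(p_\infty\|p_n),\qquad h_n=\mathbb E\,H^2(p_\infty,p_n)\le\Delta_n .$$
Given $R$, the data are independent of $(\psi,U,Y)$. Hence, for any network $q(\cdot|U,\mathcal D_n)$, the objective in their Proposition 1 equals
$$\mathbb E\,\mathrm{KL}\big(Q_\psi(\cdot|U)\,\|\,q\big)=I(Y;\psi\mid U,R)+\Delta_n+\mathbb E\,\mathrm{KL}(p_n\|q).$$
The three terms are due to unidentifiability, the finite dataset and the network. Likewise, $\Delta_n=\min_q\mathbb E\,\mathrm{KL}(p_\infty\|q)$, also when $q$ is randomized.

**Consistency.** Our first result assigns a condition number $L(r)$ to each equivalence class.

**Proposition 1 (Finite-sample consistency).** *For every tame prior there is a subanalytic $L\ge1$ with $\mu(L>t)\le Ct^{-\varepsilon}$ such that, for all $r,r'$ in a set of full $\mu$-measure,*
$$H(G_r,G_{r'})\le C\,|r-r'|\,\max\{L(r),L(r')\}.\tag{1}$$
*Moreover,*
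$$h_n\le C\,\mathbb E\min\Big\{1,\frac{L(R)^2\log n}{n}\Big\},\qquad \Delta_n\le C\Big(h_n+\frac1n\Big)\log n .\tag{2}$$
*Consequently, for some $a>0$ we have $\Delta_n=O(n^{-a})$ and, for $\Pi$-almost every true SCM, $\|p_n-p_\infty\|_{TV}=O(n^{-a})$ almost surely.*

The proof, in Appendix A, transports the conditional prior from one equivalence class to a nearby one.

Two remarks help to interpret the result. (i) It bounds the distance to the best prediction that unlimited observational data allow. The uncertainty due to unidentifiability remains. (ii) Some restriction on the prior is necessary, since in general $\Delta_n$ can tend to zero arbitrarily slowly (Section 4.1).

**Reaching the same limit faster.** By (2), slow convergence comes from classes with large $L$. A weight that depends only on $R$ can suppress these classes without changing the prior within any class.

**Proposition 2 (Parametric rate).** *For a tame prior and $M\ge1$, let*
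$$\Pi^M(d\psi)\ \propto\ \min\big\{1,\ M^4/L(F(\psi))^4\big\}\,\Pi(d\psi).$$
*Then $\Pi^M$ has the same null sets and the same $p_\infty$ as $\Pi$, and $\|\Pi^M-\Pi\|_{TV}\le CM^{-\varepsilon}$. Its risks, computed under $\Pi^M$, satisfy*
$$h_n^M\le \frac{CM^2}{n},\qquad \Delta_n^M\le\frac{CM^2\log n}{n}.$$
*For $\Pi$-almost every true SCM, its predictor satisfies $\|p_n^M-p_\infty\|_{TV}=O(\log n/\sqrt n)$ almost surely.*

In pre-training, this amounts to multiplying the loss of each sampled SCM by a weight. The proof is in Appendix B.

**The exact exponent.** For matching lower bounds we add one assumption.

* **(A4)** Either (i) the prior is discrete in the sense above, or (ii) $Q_\psi$ has a density $g_\psi$ with respect to a fixed probability measure $\nu_*$, $\sup_\psi\int(g_\psi^p+g_\psi^{-p})\,d\nu_*<\infty$ for all $p$, and $\int g_\psi g_{\psi'}\,d\nu_*$ is subanalytic in $(\psi,\psi')$.

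Gaussian network priors with bounded features and all $\sigma_k=1$ satisfy (ii).

**Proposition 3 (Exact exponent).** *For a tame prior satisfying (A4), there is a rational $\alpha\in(0,1]$ with*
$$\Delta_n+1/n=n^{-\alpha+o(1)}.$$
*In case (i), the factor $n^{o(1)}$ lies between $(\log n)^{-C}$ and $(\log n)^C$ for large $n$.*

The main difficulty comes from unidentifiability. The target $G_r$ is a quotient of integrals over a class, so it need not be subanalytic. Appendix C keeps its numerators exact and approximates only the positive denominators.

## 4 Case studies

We now compute $\Delta_n$ up to constant factors, as $n\to\infty$, for three priors. The proofs are in Appendix E.

### 4.1 A weak signal about confounding

Fix positive integers $p\le q$. Draw $w$ uniformly from $[0,1]^{2p}$ and put $s=\frac14\max_i w_i^q$. Let $N\sim\mathrm{Bernoulli}(1/4)$. Choose one of two SCMs with equal probability:

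* $T$ is a fair coin, $Y=T\oplus N$, and independently $X\sim\mathrm{Bernoulli}(1/2+s)$.
* $V$ is a hidden fair coin, $T=V$, $Y=V\oplus N$, and independently $X\sim\mathrm{Bernoulli}(1/2-s)$.

**Proposition 4.** *This discrete prior has $\Delta_n\asymp n^{-p/q}$. If $s$ is instead given any law on $(0,1/4]$, then $\Delta_n\ge c\,P(s\le c/\sqrt n)$.*

Thus every exponent allowed by Proposition 3 occurs, and no rate holds for all priors.

### 4.2 An unknown graph

Take $K\ge3$ observed binary variables: $T$, $Y$ and $K-2$ covariates. Give every directed acyclic graph positive probability. Draw the entries $\theta_{k,pa}$ of the conditional probability tables independently and uniformly from $[\eta,1-\eta]$, where $0<\eta<1/2$. The mechanisms are $z_k=\mathbf 1\{\epsilon_k\le\theta_{k,pa}\}$ with independent uniform noise.

**Proposition 5.** *For every such prior, $\Delta_n\asymp\sqrt{\log n/n}$.*

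The exponent is $1/2$ for every number of nodes. The lower bound comes from weak edges, whose prevalence was studied by Uhler et al. (2013). The same order appears in the Bayes risk of testing a point null hypothesis (Rubin and Sethuraman, 1965).

### 4.3 The "Observed Confounder" generator

The first case study of Robertson et al. (their Appendix D.1) is
$$X\sim\mathcal N(0,\sigma_{exo}^2),\quad T=\mathbf 1\{\gamma_T(w_0X)+\sigma\epsilon_T>\beta\},\quad Y=\gamma_Y(w_1X+w_2T)+\sigma\epsilon_Y,$$
with standard normal noise. The following are drawn independently:

* $\sigma_{exo}\sim\mathrm{Unif}[1,3]$ and $\sigma/0.3\sim\mathrm{Beta}(1,5)$;
* $w_0\sim\mathrm{Unif}[-1,1]$ and $w_1,w_2\sim\mathrm{Unif}[-2^{-1/2},2^{-1/2}]$;
* $\gamma_T,\gamma_Y$ uniformly from $\{x^2,\mathrm{ReLU},\tanh\}$.

Their paper does not say how the treatment is binarized. We threshold at the mean, $\beta=\mathbb E_\psi\gamma_T(w_0X)$.

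**Proposition 6.** *For this prior, $\Delta_n\asymp\log\log n/\sqrt{\log n}$.*

The effect is identified and the graph is known, yet no network attains a polynomial rate. In particular, this prior is not tame. The cause is weak overlap, a known source of slow rates (Khan and Tamer, 2010). With prior probability of order $1/\sqrt{\log n}$, the rows that would reveal $w_2$ do not appear in the dataset.

## 5 Discussion

We have given a finite-sample form of the consistency theorem for Do-PFN, determined its exponent, and shown that the same limit can be reached at the parametric rate. The results have three limitations.

First, the upper bounds concern the exact minimizer of the training objective. A trained network pays the additional term $\mathbb E\,\mathrm{KL}(p_n\|q)$, which we do not bound.

Second, the constants are not explicit, and we give no efficient algorithm for computing $L$. Reweighting gives fast convergence at almost every SCM, but it cannot reduce the KL risk averaged over the original prior, for which $p_n$ is already optimal.

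Third, Propositions 1–3 do not cover the full training prior of Do-PFN. Proposition 6 shows that its mechanisms can produce logarithmic rates. The rate for those mechanisms on general graphs with hidden confounders remains open.

## References

* Balazadeh, V., et al. (2025). CausalPFN: Amortized causal effect estimation via in-context learning. arXiv:2506.07918.
* Bellot, A. and Dhir, A. (2026). Foundation models for partial causal identification. arXiv:2608.20841.
* Cluckers, R. and Miller, D. J. (2011). Stability under integration of sums of products of real globally subanalytic functions and their logarithms. *Duke Math. J.* 156. arXiv:0911.4373.
* Comte, G., Lion, J.-M., and Rolin, J.-P. (2000). Nature log-analytique du volume des sous-analytiques. *Illinois J. Math.* 44.
* Danisman, F., Zhang, L., Jin, Z., and Kong, D. (2026). Joint learning of factual and counterfactual worlds for causal prior-data fitted networks. arXiv:2611.19710.
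* Flaxman, S., et al. (2026). FADO: Learning causal explanations with prior-fitted networks. arXiv:2611.15607.
* Gao, Y., et al. (2026). CIDER-FM: Foundation models for causal inference from diverse experimental regimes. arXiv:2609.39523.
* Johnson, V. E. and Rossell, D. (2010). On the use of non-local prior densities in Bayesian hypothesis tests. *J. R. Stat. Soc. B* 72.
* Khan, S. and Tamer, E. (2010). Irregular identification, support conditions, and inverse weight estimation. *Econometrica* 78.
* Lion, J.-M. and Rolin, J.-P. (1997). Théorème de préparation pour les fonctions logarithmico-exponentielles. *Ann. Inst. Fourier* 47.
* Lungu, V., Dhir, A., van der Wilk, M., and Kontoyiannis, I. (2026). The relative value of interventional and observational samples in Bayesian causal linear Gaussian models. arXiv:2603.26460.
* Melnychuk, V., Balazadeh, V., Feuerriegel, S., and Krishnan, R. G. (2026). Frequentist consistency of prior-data fitted networks for causal inference. arXiv:2603.12037.
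* Moon, H. R. and Schorfheide, F. (2012). Bayesian and frequentist inference in partially identified models. *Econometrica* 80.
* Parusiński, A. (1994). Lipschitz stratification of subanalytic sets. *Ann. Sci. Éc. Norm. Supér.* 27.
* Robertson, J., Reuter, A., Guo, S., Hollmann, N., Hutter, F., and Schölkopf, B. (2025). Do-PFN: In-context learning for causal effect estimation. arXiv:2506.06039.
* Rubin, H. and Sethuraman, J. (1965). Bayes risk efficiency. *Sankhyā A* 27.
* Uhler, C., Raskutti, G., Bühlmann, P., and Yu, B. (2013). Geometry of the faithfulness assumption in causal inference. *Ann. Statist.* 41.
* van den Dries, L. (1998). *Tame Topology and O-minimal Structures*. Cambridge University Press.
* Verma, T. and Pearl, J. (1990). Equivalence and synthesis of causal models. *UAI*.
* Watanabe, S. (2009). *Algebraic Geometry and Statistical Learning Theory*. Cambridge University Press.
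* Wong, W. H. and Shen, X. (1995). Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. *Ann. Statist.* 23.
* Xu, A. and Raginsky, M. (2022). Minimum excess risk in Bayesian learning. *IEEE Trans. Inf. Theory* 68.

## A Proof of Proposition 1

### A.1 Mathematical framework

A function is *constructible* if it is a finite sum of products of subanalytic functions and logarithms of positive subanalytic functions. We use four known facts.

**(S1) Cells** (van den Dries, 1998). Suprema, distances and derivatives formed from subanalytic data are subanalytic. Finitely many subanalytic sets and functions admit a compatible finite decomposition into $C^1$ cells on which the functions are $C^1$. A $k$-dimensional cell is an embedded manifold charted by $k$ of the coordinates, called its free coordinates. The projections of the cells to an initial block of coordinates form a cell decomposition. A nonempty subanalytic set satisfies $\dim(\overline S\setminus S)<\dim S$.

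**(S2) Preparation** (Lion and Rolin, 1997; Cluckers and Miller, 2011, Theorem 2.4). Given finitely many subanalytic functions of $(x,y)\in\mathbb R^k\times(0,1)$, the domain splits into finitely many subanalytic graphs over $x$ and subanalytic cylinders whose fibres are open intervals. Each cylinder has a subanalytic centre $\zeta(x)$ outside the fibre. With $t=|y-\zeta(x)|\in(t_0(x),t_1(x))$, each function has the form
$$a(x)\,t^q\;\Xi\big(a_1(x)t^{q_1},\dots,a_N(x)t^{q_N}\big).$$
The coefficients are subanalytic and the exponents are rational. The argument of $\Xi$ is bounded, and $\Xi$ is analytic and positive near the closure of its range.

**(S3) Integration.** If $f$ is constructible and $f(x,\cdot)$ is integrable for every $x$ in a subanalytic set, then $\int f(x,y)\,dy$ is constructible on that set (Cluckers and Miller, 2011, Theorem 1.3). For subanalytic $f\ge0$, the set where the integral is finite is subanalytic (Comte et al., 2000, Théorème 1′).

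**(S4) One variable.** By Puiseux expansion, a positive constructible function is asymptotic to $c\,\delta^\beta\log^k(1/\delta)$ as $\delta\downarrow0$, with $\beta\in\mathbb Q$ and an integer $k\ge0$. In particular, let $b$ be subanalytic and take a finite measure with a subanalytic density. The mass of $\{b>t\}$ is constructible and tends to zero, so it is $O(t^{-\varepsilon})$.

We also use that $H^2$ is jointly convex, decreases under Markov kernels and is subadditive over products, and that $TV\le H$.

### A.2 Two lemmas

Write $x'\approx_\kappa x$ if $x'=e^ux$ for some $|u|\le\kappa$. This implies $|x-x'|\le\kappa\max\{|x|,|x'|\}$.

**Lemma 1 (Transport).** *Let $\mathcal F$ be a finite family of subanalytic functions on $\mathbb R^m\times(0,1)^l$. There are a finite subanalytic partition of $\mathbb R^m$, finitely many subanalytic $b_i:\mathbb R^m\to(0,\infty)$ and a constant $C$ with the following property. For $r,r'$ in the same part, put*
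$$\kappa=C\sum_i|\log b_i(r)-\log b_i(r')|.$$
*Then there is a measurable map $\Lambda$ of $(0,1)^l$ to itself such that:*

* *the image of Lebesgue measure under $\Lambda$ has a density in $[e^{-\kappa},e^\kappa]$;*
* *$f(r',\Lambda v)\approx_\kappa f(r,v)$ for all $f\in\mathcal F$ and almost all $v$.*

*Proof.* We use induction on $l$. For $l=0$, partition by the signs of the functions. Take the $b_i$ to be their absolute values, replaced by $1$ where they vanish.

For $l\ge1$, write $x=(r,v_1,\dots,v_{l-1})$ and $y=v_l$, and apply (S2). For every cylinder, collect the indicator of its base, the functions $t_0$ and $t_1-t_0$, and all coefficients $a,a_j$. Extend these by zero and apply the induction hypothesis to them. This matches almost every $x$ over $r$ with a point $x'$ over $r'$. Because the indicators were included, $x$ and $x'$ lie under the same cylinders.

In each cylinder, map the fibre over $x$ affinely onto the fibre over $x'$ by keeping $u$ fixed in $t=t_0+u(t_1-t_0)$. These fibres cover $(0,1)$ up to finitely many points. The absolute slopes lie in $[e^{-\kappa},e^\kappa]$, so Fubini's theorem gives the first claim with $2\kappa$.

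Both summands of $t$ are nonnegative, so $t'\approx_\kappa t$. Hence $at^q$ and each $a_jt^{q_j}$ change by a factor in $[e^{-C\kappa},e^{C\kappa}]$. The terms $a_jt^{q_j}$ are bounded, so they also change by at most $C\kappa$ additively. Finally, $\log\Xi$ is Lipschitz on the compact closure of their range. Enlarging the constant in $\kappa$ gives both claims. ∎

The next lemma compares losses. Part (b) is a standard truncation argument, as in Wong and Shen (1995).

**Lemma 2.** *Let $\hat G$ be a possibly randomized estimator of $G_R$ from $\mathcal D_n$, and let $\hat p=\hat G(\cdot|U)$. Then*

*(a) $\mathbb EH^2(p_\infty,\hat p)\le4\,\mathbb EH^2(G_R,\hat G)$;*

*(b) $\Delta_n\le C\big(\mathbb EH^2(p_\infty,\hat p)+1/n\big)\log n$.*

*Proof.* (a) Let a superscript $U$ denote the marginal of the query. Given $R$ and $\hat G$, the expected loss on the left is $H^2(G_R,G_R^U\otimes\hat p)$. By the triangle inequality, its square root is at most
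$$H(G_R,\hat G)+H(\hat G^U,G_R^U)\le2H(G_R,\hat G).$$

(b) Put $q=(1-1/n)\hat p+\nu/n$. Then $\Delta_n\le\mathbb E\,\mathrm{KL}(p_\infty\|q)$ and $H^2(p_\infty,q)\le H^2(p_\infty,\hat p)+2/n$. Let $\gamma=dp_\infty/d\nu$ and $x=dp_\infty/dq\le n\gamma$, so that
$$\mathrm{KL}(p_\infty\|q)=\int(x\log x-x+1)\,dq .$$
Where $x\le n^3$, the integrand is at most $C(\sqrt x-1)^2\log n$. Where $x>n^3$, we have $\gamma>n^2$ and hence $\log x\le\log(n\gamma)\le3\gamma/n$. This region contributes at most $(3/n)\int\gamma^2d\nu$. By Jensen's inequality and (A3), $\mathbb E\int\gamma^2d\nu\le\mathbb E\,q_\psi(Y|U)\le C$. ∎

### A.3 Proof of the proposition

**1. Coordinates on equivalence classes.** Decompose the graph $\{(F(\psi),\psi)\}\subset\mathbb R^m\times\mathbb R^d$ into cells. Cells of dimension below $d$ project to $\Pi$-null sets. Every other cell lies over a cell $S\subset\mathbb R^m$, of some dimension $k$. It is charted by the $k$ free coordinates of $r\in S$ together with $d-k$ coordinates $v$ of $\psi$. The map from this chart to $\psi$ is injective and $C^1$. By change of variables, the prior has a subanalytic density in the chart.

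Let $\lambda$ be the sum, over the disjoint cells $S$, of Lebesgue measure in the free coordinates of $S$, with a unit point mass when $k=0$. Rescale $v$, pad it with dummy coordinates, and place different charts in disjoint subcubes of $(0,1)^l$. This gives subanalytic functions $w(r,v)\ge0$ and $\vartheta(r,v)\in\Psi$ such that $\Pi$ is the image of $w(r,v)\,\lambda(dr)\,dv$ under $\vartheta$, and $F(\vartheta(r,v))=r$ wherever $w>0$.

Put $B(r)=\int w(r,v)\,dv$. Then $\mu=B\lambda$, and $0<B<\infty$ holds $\mu$-almost everywhere. On that set,
$$G_r=\int Q_{\vartheta(r,v)}\,\rho_r(dv),\qquad\rho_r(dv)=\frac{w(r,v)}{B(r)}\,dv.\tag{3}$$

**2. Comparing two classes.** Apply Lemma 1 to $w$ and the coordinates of $\Phi\circ\vartheta$. Take $r,r'$ in the same part, with $0<B(r),B(r')<\infty$. For every measurable $A$,
$$\int\mathbf 1_A(\Lambda v)\,w(r,v)\,dv\ \approx_{2\kappa}\ \int_Aw(r',v)\,dv .$$
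Thus $\Lambda_\#\rho_r$ has a density in $[e^{-4\kappa},e^{4\kappa}]$ with respect to $\rho_{r'}$, and $H(\Lambda_\#\rho_r,\rho_{r'})\le C\kappa$. Since $\Phi$ is bounded, (A3) also gives
$$H\big(Q_{\vartheta(r,v)},Q_{\vartheta(r',\Lambda v)}\big)\le C\kappa .$$
Compare both $G_r$ and $G_{r'}$ with $\int Q_{\vartheta(r',\Lambda v)}\,\rho_r(dv)$. Convexity and data processing yield $H(G_r,G_{r'})\le C\kappa$.

**3. The condition number.** Refine this partition and the cells $S$ into cells $\Sigma$ on which all $b_i$ are $C^1$. Discard the $\mu$-null cells. Each remaining $\Sigma$ has the dimension of the cell $S$ containing it, so its lower-dimensional subanalytic subsets are $\mu$-null. Put
$$E(r,r')=\sum_i\frac{|b_i(r)-b_i(r')|}{\min\{b_i(r),b_i(r')\}},$$
so that $\kappa\le CE(r,r')$. For $r\in\Sigma$, define
$$L(r)=1+\sup_{r'\in\Sigma\setminus\{r\}}\frac{\min\{1,E(r,r')\}}{|r-r'|}+\sum_{\Sigma'\ne\Sigma,\ \dim\Sigma'\le\dim\Sigma}\frac1{\mathrm{dist}(r,\Sigma')},$$
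where an empty supremum is zero. The supremum is finite because the $b_i$ are positive and $C^1$ on $\Sigma$. A term of the sum is infinite only on $\Sigma\cap(\overline{\Sigma'}\setminus\Sigma')$, which is null by (S1). Set $L=1$ on these null sets and outside the remaining cells.

Then $L$ is subanalytic, and (S4) applied to $L\circ F$ gives the tail bound. If $r,r'$ lie in the same cell, (1) follows from Step 2 and $H\le\sqrt2$. Otherwise, suppose that the cell of $r$ has dimension at least that of $r'$. Then $|r-r'|L(r)\ge1$, and (1) holds again.

**4. A posterior replica.** Let $\hat R_i$ be the square root of the empirical frequency of $A_i$. The Chernoff bound and $\mathrm{KL}\ge H^2$ give, for every $\psi$,
$$P_\psi(|\hat R-R|>t)\le2m\,e^{-nt^2}.\tag{4}$$
Draw $R'$ from the posterior of $R$, independently given $\mathcal D_n$. Then $(R',\mathcal D_n)$ has the law of $(R,\mathcal D_n)$, so
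$$P(|R-R'|>2t)\le4m\,e^{-nt^2}.\tag{5}$$
The predictor $p_n$ is the conditional law given $U$ of $G_n=\mathbb E[G_{R'}|\mathcal D_n]$. By Lemma 2(a), convexity, (1) and the exchangeability of $R$ and $R'$,
$$h_n\le4\,\mathbb EH^2(G_R,G_{R'})\le C\,\mathbb E\min\{1,|R-R'|^2L(R)^2\}.\tag{6}$$
Take $t=\delta_n:=\sqrt{\log n/n}$ in (5). Since $L\ge1$, this gives the first bound in (2). Lemma 2(b) gives the second. We may assume $\varepsilon\le1$. Then $\min\{1,x\}\le x^{\varepsilon/4}$ and $\mathbb EL^{\varepsilon/2}<\infty$ give polynomial decay.

We record one more consequence. The law $G_R^U$ is the image of the observational law under a fixed kernel. By convexity, (A2) and (5), $\mathbb EH^2(G_R^U,G_n^U)\le C/n$. The triangle inequality through $G_R^U\otimes p_n$ then gives
$$\mathbb EH^2(G_R,G_n)\le2h_n+C/n.\tag{7}$$

**5. Almost sure convergence.** We have $p_k=\mathbb E[p_\infty|U,\mathcal D_k]$. Hence, for $k\ge n$,
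$$\|p_k-p_n\|_{TV}\le\mathbb E\big[\|p_\infty-p_n\|_{TV}\mid U,\mathcal D_k\big].$$
Doob's $L^2$ maximal inequality and the triangle inequality give
$$\mathbb E\sup_{k\ge n}\|p_k-p_\infty\|_{TV}^2\le9h_n.\tag{8}$$
Markov's inequality and the Borel–Cantelli lemma along $n=2^j$ give an almost sure polynomial rate. By Fubini's theorem, it holds conditionally on $\Pi$-almost every SCM. ∎

## B Proof of Proposition 2

The weight is positive and depends only on $R$. It therefore preserves null sets, the conditional prior given $R$, and hence $G_r$ and $p_\infty$. Its normalizing constant satisfies $Z_M\ge Z_1>0$. Since $\Pi\ge Z_M\Pi^M$,
$$\|\Pi^M-\Pi\|_{TV}\le1-Z_M\le\mu(L>M)\le CM^{-\varepsilon}.$$

Inequality (1) is unchanged, while (4) and (A3) hold uniformly in $\psi$. Thus Lemma 2 and (5), (6), (8) hold under $\Pi^M$ with the same constants. Under that prior, $\mathbb EL^4\le M^4/Z_1$, and (5) gives $\mathbb E|R-R'|^4\le C/n^2$.

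The Cauchy–Schwarz inequality in (6) now gives $h_n^M\le CM^2/n$, and Lemma 2(b) bounds $\Delta_n^M$. For the last claim, apply (8) with $n=2^j$ and threshold $j2^{-j/2}$. The exceptional probabilities are $O(j^{-2})$, so the Borel–Cantelli lemma applies. ∎

## C Proof of Proposition 3

Call a function $V$ with values in $[0,\infty]$ *nearly subanalytic* if there are subanalytic $\tilde V\ge0$ and $b\ge e$ with
$$\tilde V\le V\le C\,\tilde V\log^Cb\qquad\text{wherever }V<\infty .$$

**Lemma 3.** *If $f\ge0$ is subanalytic, its integral over $y$ in a bounded box is nearly subanalytic in the remaining variables.*

*Proof.* By rescaling and Tonelli's theorem, it suffices to treat $V(x)=\int_0^1f(x,y)\,dy$ for a nearly subanalytic $f$. Where $V$ is finite,
$$\int\tilde f\,dy\le V\le C\int\tilde f\log^Cb\;dy .$$
Prepare $\tilde f$ and $b$ by (S2). On a cylinder, $\tilde f\asymp a(x)t^q$ and $b\asymp a'(x)t^{q'}$. Points with $a(x)=0$ contribute nothing. At other points with $V(x)<\infty$, the integral $J=\int_{t_0}^{t_1}t^qdt$ is finite, so $t_0>0$ if $q\le-1$.

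Give $t$ the density $t^q/J$. If $q>-1$, then $\log(t_1/t)$ is an exponential variable of fixed rate conditioned to lie below a bound, so its moments are uniformly bounded. The same holds for $\log(t/t_0)$ if $q<-1$. If $q=-1$, use $|\log t|\le|\log t_0|+|\log t_1|$. In each case, the cylinder contributes between $c\,aJ$ and $C\,aJ\log^Cb'(x)$ for a subanalytic $b'\ge e$.

The function $J$ is subanalytic unless $q=-1$. In that case $J=\log(t_1/t_0)$, and
$$1-t_0/t_1\le J\le(1-t_0/t_1)\log(e\,t_1/t_0).$$
Summing over the cylinders proves the claim. ∎

**1. An auxiliary experiment.** For $0<\delta<1/2$, draw $s$ uniformly from $[\delta,2\delta]$ and $Z$ uniformly from the cube $\{z:|z-R|\le s\}$. Draw $R^*$ from $\mu$ conditioned on $\{r:|r-Z|\le s\}$. This is the posterior given $(Z,s)$, so $R^*\sim\mu$. Also $|R-R^*|\le4\delta$. For a metric $\mathsf d$, put
$$W_{\mathsf d}(\delta)=\mathbb E\,\mathsf d^2(G_R,G_{R^*}).$$
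We claim that, for large $n$,
$$c\big(W_H(c/\sqrt n)+1/n\big)\le\Delta_n+1/n\le C\big(W_H(2\delta_n)+1/n\big)\log n.\tag{9}$$

For the lower bound, take $\delta=c/\sqrt n$ with $c$ small. By (A2), the laws of $\mathcal D_n$ at points with $|r-r'|\le4\delta$ are within $1/2$ in total variation. Le Cam's two-point argument gives
$$\mathbb E_rH^2(G_r,G_n)+\mathbb E_{r'}H^2(G_{r'},G_n)\ge\tfrac14H^2(G_r,G_{r'}).$$
Integrate over the law of $(R,R^*)$ and use (7).

For the upper bound, take $\delta=2\delta_n$. Draw $s$ as before, and draw $Z'$ uniformly from $\{z:|z-\hat R|\le s/2\}$. Output $G_{R''}$, where $R''$ is drawn from $\mu$ conditioned on $\{r:|r-Z'|\le s\}$, or arbitrarily if that set is null. When $|\hat R-R|\le\delta_n$, the conditional density of $Z'$ is at most $2^m$ times that of $Z$. By (4), this estimator has squared Hellinger risk at most $2^mW_H(2\delta_n)+C/n$. Lemma 2 completes the proof of (9).

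**2. A constructible majorant of the loss.** Let $\mathsf d=H$ in case (i) of (A4). In case (ii), let $\mathsf d$ be the $L^2(\nu_*)$ distance between densities. Both are bounded on the laws $G_r$.

The set $\{0<B<\infty\}$ is subanalytic by (S3) and Lemma 3. For $r,r'$ in this set, we construct a constructible $N$ and a subanalytic $b\ge e$ with
$$\mathsf d^2(G_r,G_{r'})\le N(r,r')\le C\,\mathsf d^2(G_r,G_{r'})\,\log^Cb(r)\,\log^Cb(r').\tag{10}$$
Below, primes denote evaluation at $r'$.

In case (i), (3) gives $G_r(o)=B_o(r)/B(r)$ for each value $o$ of $(U,Y)$, where $B_o=\int Q_{\vartheta}(o)\,w\,dv$. With $0/0=0$, the sum
$$\sum_o\frac{(G_r(o)-G_{r'}(o))^2}{G_r(o)+G_{r'}(o)}=\sum_o\frac{(B_oB'-B_o'B)^2}{BB'\,(B_oB'+B_o'B)}$$
lies between $H^2$ and $2H^2$. The numerators are constructible by (S3). Define $N$ by replacing $B$ and $B_o$ with their minorants from Lemma 3, in the denominators only.

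In case (ii), let $K(r,r')$ be the integral of $\langle g_{\vartheta(r,v)},g_{\vartheta(r',v')}\rangle\,w(r,v)\,w(r',v')$ over $v,v'$. It is constructible by (S3), and
$$\mathsf d^2(G_r,G_{r'})=\frac{B'^2K(r,r)-2BB'K(r,r')+B^2K(r',r')}{(BB')^2}.$$
Again replace $B$ with $\tilde B$ in the denominator. In both cases, extend $N$ by zero.

**3. The exponent of $W_{\mathsf d}$.** By Lemma 3, $V(z,s)=\Pi(|F-z|\le s)$ is nearly subanalytic, with minorant $\tilde V$ and associated function $b_V$. Define
$$\tilde W(\delta)=\int\frac{N(F(\psi),F(\psi'))\,\pi(\psi)\,\pi(\psi')}{\delta\,(2s)^m\,\tilde V(z,s)}\;d\psi\,d\psi'\,dz\,ds .$$
The domain is given by $\delta<s<2\delta$, $\tilde V>0$, $|F(\psi)-z|\le s$ and $|F(\psi')-z|\le s$. Replacing $N$ with $\mathsf d^2$ and $\tilde V$ with $V$ gives exactly $W_{\mathsf d}(\delta)$. With $\bar b=\max\{b(R),b(R^*),b_V(Z,s)\}$, inequality (10) therefore yields
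$$W_{\mathsf d}\le\tilde W\le C\,\mathbb E\big[\mathsf d^2(G_R,G_{R^*})\log^C\bar b\big].$$

The pair $(Z,s)$ has density at most $\delta^{-m-1}$ on a fixed bounded box. By (S4), $P(\bar b>t)\le C\delta^{-m-1}t^{-\varepsilon}$. For a large fixed $k$, the event $\bar b>\delta^{-k}$ thus contributes at most $C\delta^2$ to the last expectation. Hence
$$W_{\mathsf d}+\delta^2\le\tilde W+\delta^2\le C\,(W_{\mathsf d}+\delta^2)\log^C(1/\delta).$$
In particular, $\tilde W$ is finite, so it is constructible by (S3). By (S4), $W_{\mathsf d}(\delta)+\delta^2$ equals $\delta^{2\alpha}$ up to powers of $\log(1/\delta)$, for some rational $\alpha\le1$.

**4. Conclusion.** In case (i), apply (9).

In case (ii), let $g,g'$ be the densities of $G_r,G_{r'}$. Put $x=(\sqrt g-\sqrt{g'})^2$ and $y=(\sqrt g+\sqrt{g'})^2$. Then $H^2=\int x$, $\mathsf d^2=\int xy$ and $x\le y$. By Jensen's inequality, $y$ and $1/y$ are uniformly bounded in every $L^p(\nu_*)$. For $0<\eta<1$, Hölder's inequality gives
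$$\int xy\le\Big(\int x\Big)^{1-\eta}\Big(\int xy^{1/\eta}\Big)^\eta,\qquad\int x\le\Big(\int xy\Big)^{1-\eta}\Big(\int xy^{1-1/\eta}\Big)^\eta .$$
So $W_{\mathsf d}\le C_\eta W_H^{1-\eta}$ and $W_H\le C_\eta W_{\mathsf d}^{1-\eta}$. It follows that $W_H+\delta^2=\delta^{2\alpha+o(1)}$, and (9) applies again.

In both cases, Proposition 1 forces $\alpha>0$. ∎

## D Details on the two classes of priors

**Discrete priors.** Take the $A_i$ to be all singletons, $\Phi=\sqrt{Q_\psi}$ and $\nu$ uniform. Then (A2) and (A3) are immediate. For canonical priors, $P_\psi$ and $Q_\psi$ are polynomial in $\psi$, and Dirichlet densities with rational parameters are subanalytic.

**Gaussian network priors.** We use $L^p$-valued analytic maps, as in Watanabe (2009).

**1. Analyticity.** Within one structure, the joint density $f_\psi$ of all nodes satisfies $\log f_\psi(a)=\sum_jc_j(\psi)S_j(a)$. The sum is finite, the $c_j$ are analytic, and $|S_j(a)|\le C(1+|a|^2)$.

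Fix $\psi_0$. Linear growth gives $|a|\le C(1+|\epsilon|)$, so $\mathbb E_{\psi_0}e^{c|a|^2}<\infty$. For any $\eta>0$ and all complex $\psi$ close enough to $\psi_0$,
$$|f_\psi/f_{\psi_0}|^{\pm1}\le e^{\eta(1+|a|^2)}.$$
Thus, near $\psi_0$, the ratio is analytic as a map into $L^4$, and its reciprocal is bounded in $L^2$. Taking the conditional expectation given the observed row shows the same for $\ell_\psi=dP_\psi/dP_{\psi_0}$ at real $\psi$, with Jensen's inequality for the reciprocal. In particular, every $P_\psi(A)$ is analytic near each parameter box, and hence subanalytic on it.

**2. Finitely many events suffice.** Fix $\psi_0,\psi_0'$, possibly from different structures. We show that near this pair
$$H(P_\psi,P_{\psi'})\le C\max_i|P_\psi(A_i)-P_{\psi'}(A_i)|\tag{11}$$
for finitely many events $A_i$. If $P_{\psi_0}\ne P_{\psi_0'}$, one separating event suffices.

Otherwise, call the common law $P_0$ and put $u=\ell_\psi-\ell_{\psi'}$. Then
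$$H^2(P_\psi,P_{\psi'})\le\int u^2/\ell_\psi\,dP_0\le C\|u\|_4^2 .$$
Consider the local ring of real-analytic germs at $(\psi_0,\psi_0')$, with maximal ideal $\mathfrak m$. Let $I$ be the ideal generated by all germs $u_A=\int_Au\,dP_0=P_\psi(A)-P_{\psi'}(A)$. The ring is Noetherian, so finitely many $u_{A_i}$ generate $I$.

Let $\chi$ be a continuous linear functional on $L^4(P_0)$. The Taylor coefficients of $u$ of order below $k$ span a finite-dimensional space. On that space, $\chi$ agrees with a linear combination of the functionals $\int_A$, because these separate points. Hence $\chi(u)\in I+\mathfrak m^k$ for every $k$. Krull's intersection theorem gives $\chi(u)\in I$.

The dual space is therefore the union over $k$ of the sets
$$\big\{\chi:\ |\chi(u)|\le k\max_i|u_{A_i}|\text{ within distance }1/k\text{ of }(\psi_0,\psi_0')\big\}.$$
These sets are closed, convex and symmetric. By Baire's theorem, one of them contains a ball around zero. So $\|u\|_4\le C\max_i|u_{A_i}|$ near the pair, which proves (11).

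Compactness makes (11) global. Since $|p-p'|\le2|\sqrt p-\sqrt{p'}|$ for probabilities $p,p'$, (A2) follows.

**3. The query.** The intervened network has the same form, and the intervention does not change the covariates. By Step 1, the bound on $H^2$ in Step 2 and compactness, $Q_\psi$ is Lipschitz in Hellinger distance. So we may take $\Phi(\psi)=\psi$.

Given its non-descendants, the outcome is Gaussian with variance bounded below. Its Lebesgue density given $U$ is therefore bounded. For the Cauchy law $\nu$, this gives $q_\psi\le C(1+y^2)$, and (A3) follows.

Finally, suppose that the features are bounded and all $\sigma_k=1$. Relative to the standard Gaussian, the intervened network has density $\exp\sum_k(a_km_k-m_k^2/2)$, where $m_k=\sum_lw_{kl}\phi_{kl}$. This density and its reciprocal are at most $e^{C(1+|a|)}$ in modulus, locally uniformly in complex $w$. Marginalizing the hidden nodes gives all the moment bounds in (A4)(ii). It also shows that $g_\psi$ is analytic in $L^2$, so $\int g_\psi g_{\psi'}\,d\nu_*$ is subanalytic. ∎

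## E Details on the case studies

### E.1 Proof of Proposition 4

The two SCMs have the same observational law of $(T,Y)$, and the law of $X$ distinguishes them. The probability that the interventional outcome equals $T^{in}$ is $3/4$ in the first and $1/2$ in the second.

If $s\le c/\sqrt n$, the two laws of $(\mathcal D_n,U)$ are within $1/2$ in total variation. The two-point argument gives $\Delta_n\ge h_n\ge c\,P(s\le c/\sqrt n)$.

Conversely, guess the SCM by a majority vote on $X$. The error probability is at most $e^{-2ns^2}$, and an error costs a bounded KL divergence. So $\Delta_n\le C\,\mathbb Ee^{-2ns^2}$. When $P(s\le t)=(4t)^{2p/q}$, both bounds have order $n^{-p/q}$. ∎

### E.2 Proof of Proposition 5

**1. Confusing two Markov equivalence classes.** Consider any coupling $(\psi,\psi')$ of the prior with itself, with graphs $\mathcal G,\mathcal G'$. We claim that, for $\delta\ge0$,
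$$P\big(|R-R'|\le\delta,\ \mathcal G\text{ and }\mathcal G'\text{ not Markov equivalent}\big)\le C\delta.\tag{12}$$
Fix an inequivalent pair. Two graphs are Markov equivalent exactly when they have the same skeleton and v-structures (Verma and Pearl, 1990). After possibly exchanging the graphs, one of the following holds:

* (a) $\mathcal G$ contains $i\to j$, and $i,j$ are non-adjacent in $\mathcal G'$.
* (b) The skeletons agree, and $i\to k\leftarrow j$ is a v-structure of $\mathcal G$ only.

Choose a set $S$ that d-separates $i$ and $j$ in $\mathcal G'$. In case (b), it must contain $k$. Put $P_{ab}=P(z_i=a,z_j=b,z_S=\mathbf 1)$ and $f=P_{11}P_{00}-P_{10}P_{01}$. Then $f(\psi')=0$, so $|R-R'|\le\delta$ implies $|f(\psi)|\le C\delta$.

Let $\xi$ be the table entry in $\mathcal G$ with all parents equal to one, for node $j$ in case (a) and node $k$ in case (b). In both cases, $P_{00}$ and $P_{01}$ do not depend on $\xi$, while $\partial_\xi P_{11}\ge\eta^K$ and $\partial_\xi P_{10}\le0$. Hence $\partial_\xi f\ge\eta^{2K}$.

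Conditionally on the other entries, the event $|f|\le C\delta$ thus has probability $O(\delta)$. Summing over pairs of graphs gives (12). Taking $\delta=0$, with $\psi,\psi'$ independent given a common $R$, shows that $R$ almost surely determines the Markov equivalence class.

**2. Upper bound.** Graphs in one class parametrize the same strictly positive distributions. The table $\theta_{\mathcal G}(r)$ consists of conditional probabilities, so the changes of parametrization are diffeomorphisms. Thus $G_r$ is a mixture of the laws $Q_{\theta_{\mathcal G}(r)}$ over the class, with weights proportional to
$$\Pi(\mathcal G)\,J_{\mathcal G}(r)\,\mathbf 1\{\text{all entries of }\theta_{\mathcal G}(r)\text{ lie in }[\eta,1-\eta]\}.\tag{13}$$
Here $J_{\mathcal G}$ is the absolute Jacobian relative to a fixed graph of the class.

All cell probabilities are at least $\eta^K$. So $\theta_{\mathcal G}$ and $J_{\mathcal G}$ are Lipschitz, and $J_{\mathcal G}$ is bounded away from zero and infinity. Coupling the noise shows that $Q_\theta$ is Lipschitz in total variation.

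Let $R'$ be the posterior replica. By (5) and (12), outside an event of probability $C\delta_n$, the points $R,R'$ are within $2\delta_n$ and belong to the same class. An indicator in (13) can then differ between them only if $\theta_{\mathcal G}(R)$ is within $C\delta_n$ of the boundary of its box. This also has probability $O(\delta_n)$, since $\theta_{\mathcal G}(R)$ has a bounded density within the class. Therefore $\mathbb E\|G_R-G_{R'}\|_{TV}\le C\delta_n$.

Noise values below $\eta$ or above $1-\eta$ fix a node regardless of its parents. So every value of $(U,Y)$ has probability at least $\eta^K/2$, and
$$\Delta_n\le\mathbb E\,\mathrm{KL}\big(p_\infty\|G_{R'}(\cdot|U)\big)\le C\,\mathbb E\|G_R-G_{R'}\|_{TV}\le C\delta_n .$$

**3. Lower bound.** Consider the collider $X_1\to T\leftarrow Y$, with all other nodes isolated, and the triangle obtained by adding $Y\to X_1$. Parametrize the triangle by $(\theta,u)$, where
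$$u=P(X_1=1|Y=1)-P(X_1=1|Y=0)$$
and $(\theta,0)$ gives the collider with table $\theta$. Let $\tau(G)=2\,\mathbb E_G[Y(2T^{in}-1)]$ be the average treatment effect. The collider is alone in its class, so $\tau(G_R)=0$ almost surely under that graph.

Take the distribution in which all variables are fair coins, independent except that $P(T=Y)=1/2+c_0$, where $0<c_0<1/2-\eta$. Its tables are interior for all six orientations of the triangle. The effect is $2c_0$ for orientations with $T\to Y$, and zero for the others. By (13) and continuity, $\tau(G_R)\ge c_1>0$ for almost all triangles with $\theta$ in a small box $\mathcal B$ and $0<u<c$.

Define the test $\varphi=\mathbf 1\{\tau(G_n)>c_1/2\}$, and let $u_n=c_2\delta_n$. Since $|\tau(G)-\tau(G')|\le4H(G,G')$, inequality (7) gives
$$\Delta_n+\frac1n\ge c\int_{\mathcal B}\Big[P^n_{\theta,0}(\varphi=1)+\int_0^{u_n}P^n_{\theta,u}(\varphi=0)\,du\Big]d\theta .$$
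For small $c_2$ and $u\le u_n$,
$$1+\chi^2(P^n_{\theta,u}\|P^n_{\theta,0})\le e^{Cnu^2}\le n^{1/4}.$$
By the Cauchy–Schwarz inequality, $P^n_{\theta,u}(\varphi=1)^2\le n^{1/4}P^n_{\theta,0}(\varphi=1)$. So either the first term in the bracket is at least $n^{-1/4}/4$, or the second is at least $u_n/2$. Hence $\Delta_n\ge c\,\delta_n$ for large $n$. ∎

### E.3 Proof of Proposition 6

Here $R$ denotes the observational law $P_\psi$. The treatment is unconfounded given $X$, and its propensity $e_\psi(t|x)$ is positive. Thus
$$p_\infty=\mathcal N\big(\gamma_Y(w_1X^{in}+w_2T^{in}),\sigma^2\big),\qquad\Delta_n=I(Y;\psi\mid U,\mathcal D_n).$$
The density of $\sigma$ is bounded, and it is bounded below near zero.

**1. Lower bound.** Let $\sigma_n=0.1/\sqrt{\log n}$. Let $\mathcal E$ be the event that
$$\gamma_T=\tanh,\quad\gamma_Y=\mathrm{ReLU},\quad w_0\ge\tfrac12,\quad w_1,w_2\in[-\tfrac12,-\tfrac14],\quad\sigma\le\sigma_n .$$
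Then $\Pi(\mathcal E)\ge c\sigma_n$, and $\beta=0$ on $\mathcal E$.

Let $\mathcal A$ be the event that no row has both $T=1$ and $X<-1/2$. On $\mathcal E$, a given row has this property with probability at most
$$\exp\big(-\tanh^2(1/4)/(2\sigma_n^2)\big)\le n^{-2}.$$
Hence $P(\mathcal A|\psi)\ge1/2$.

Rows with $T=0$ do not involve $w_2$. In rows with $T=1$ and $X\ge-1/2$, the ReLU is zero throughout $\mathcal E$. On $\mathcal E\cap\mathcal A$, the weight $w_2$ is therefore still uniform on $[-1/2,-1/4]$, given $\mathcal E$, the data, the query and all other parameters.

With probability at least $c$, the query has $T^{in}=1$ and $X^{in}\le-2$. Then $Y=w_1X^{in}+w_2+\sigma\epsilon_Y$. The conditional information between $Y$ and $w_2$ is at least the difference of differential entropies
$$\log(1/4)-\log\big(\sigma\sqrt{2\pi e}\big).$$
Conditioning on a function of $\psi$ can only decrease $I(Y;\psi\mid U,\mathcal D_n)$. Condition on $\mathbf 1_{\mathcal E}$ and all parameters except $w_2$. For large $n$, this gives $\Delta_n\ge c\,\sigma_n\log(1/\sigma_n)$.

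**2. Observational prediction.** Round $\log\sigma$ and $\sigma_{exo}$ to multiples of $1/n$, and let $\tilde\sigma$ be the resulting noise scale. Round the weights and $\beta$ to multiples of $\tilde\sigma/n$. The resulting discrete parameter $\tilde\psi$ has entropy at most $C\log n$, because $\mathbb E|\log\sigma|<\infty$.

The conditional means of the treatment score minus $\beta$, and of $Y$, move by at most $C(1+X^2)\sigma/n$. The Gaussian KL formula and data processing give $\mathrm{KL}(P_\psi\|P_{\tilde\psi})\le C/n^2$. Comparing with the mixture of the laws $P^n_{\tilde\psi}$ yields $I(\psi;\mathcal D_n)\le C\log n$.

The information in an additional row is nonincreasing in $n$, so it is at most $I(\psi;\mathcal D_n)/n$ (Xu and Raginsky, 2022). Let $\hat p$ be the posterior predictive of the *observational* outcome given $(X,T)$. By the chain rule, its KL risk under observational queries is at most $C\log n/n$.

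**3. Upper bound.** Predict with $q=(1-\xi)\hat p+\xi\nu$, where $\nu$ is the Cauchy law and $\xi=1/\log n$.

Where $e_\psi(T^{in}|X^{in})\ge n^{-1/2}$, the query density is at most $\sqrt n$ times its observational counterpart. This region contributes at most $C\log n/\sqrt n+2\xi$.

Elsewhere, for large $n$, the Gaussian tail forces $|\gamma_T(w_0X^{in})-\beta|/\sigma\ge\frac12\sqrt{\log n}$. Hence
$$\sigma\le s_n:=C\big(1+(X^{in})^2\big)/\sqrt{\log n}.$$
Since $q\ge\xi\nu$, we always have
$$\mathrm{KL}(p_\infty\|q)\le\log\log n+\log(1/\sigma)+C+C\log\big(1+(X^{in})^2\big).$$
The variable $\sigma$ is independent of $X^{in}$ and has a bounded density. Integrate this bound over $0<\sigma\le\min\{s_n,0.3\}$, and then over $X^{in}$. The result is at most $C\log\log n/\sqrt{\log n}$, which matches Step 1. ∎
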